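# A Universal Regret Lower Bound for Covariate-Powered Empirical Bayes over Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical Bayes estimation in a Gaussian hierarchical model with known variances, where the prior mean is an unknown function of covariates. For linear and Lipschitz functions, Ignatiadis and Wager (2019) showed that plugging a regression fit into the Bayes rule attains the minimax regret up to constants. We determine how far this strategy can be improved over an arbitrary convex function class. We prove a lower bound that holds for every sample size and covariate distribution and is tight up to a universal constant. It is matched by a plug-in rule whose shrinkage is capped at a learned, covariate-dependent level. Consequently, the rescaled minimax regret agrees with the minimax regression risk under truncated squared loss up to the square root of a logarithm, and this factor is sharp. The cap can change the rate: on certain Sobolev balls containing unbounded functions, every rule that is affine in the noisy measurement is polynomially suboptimal, or even inconsistent.

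## 1 Introduction

Statistical agencies report incomes for thousands of small areas, and online platforms report ratings for thousands of products, often from a handful of observations each. A standard remedy for the resulting noise is to predict each measurement from covariates and then move the measurement toward its prediction. Now suppose that one town's surveyed income lies twenty standard errors above its prediction. The likely explanation is that the regression has missed something about this town, and only the town's own measurement reveals it. This paper asks how much such information is worth, and how it should be used.

We work in the model of Ignatiadis and Wager (2019),
$$
X_i\sim\mathbb P^X,\qquad \mu_i\mid X_i\sim\mathcal N(m(X_i),A),\qquad Z_i\mid \mu_i,X_i\sim\mathcal N(\mu_i,\sigma^2), \tag{1}
$$
where the pairs $(X_i,Z_i)$ are observed and $m$ belongs to a class $\mathcal C$. With $\tau^2=A+\sigma^2$, the Bayes rule for $\mu_i$ is
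$$
t^*_m(x,z)=z-\frac{\sigma^2}{\tau^2}\,(z-m(x)). \tag{2}
$$
Let $\mathfrak M_n^{\rm EB}$ be the minimax regret relative to (2), and let $\mathfrak M_n^{\rm Reg}$ be the minimax risk for estimating $m$ in $L^2(\mathbb P^X)$. By substituting a regression fit into (2), Ignatiadis and Wager obtain
$$
\mathfrak M_n^{\rm EB}\le\frac{\sigma^4}{\tau^4}\,\mathfrak M_n^{\rm Reg}. \tag{3}
$$
They prove a matching lower bound for the linear and Lipschitz classes. Their testing argument counts only those differences between regression functions that are at most a constant multiple of $\tau$. It therefore leaves open what happens when a regression can be badly wrong at a few points.

We settle this question, up to constants, for all convex classes. Let $\psi_h(u)=\max\{-h,\min\{u,h\}\}$ and consider the *limited translation* rules
$$
\hat t(x,z)=z-\frac{\sigma^2}{\tau^2}\,\psi_{\tau\hat\lambda(x)}\big(z-\hat m(x)\big), \tag{4}
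$$
where the center $\hat m$ and the cap $\hat\lambda$ are learned from the other units. Our main result is a lower bound showing that, for any convex $\mathcal C$ and known $A,\sigma$, no estimator improves on the best rule (4) by more than a universal factor in worst-case regret (Theorem 1). No boundedness, smoothness or entropy condition is needed.

Second, we identify the regression problem that governs the regret over convex classes. Its loss is $\min\{(\hat m-m)^2,\tau^2\}$, and the correspondence holds up to a sharp square-root-logarithmic factor (Theorem 2). Third, we compute the exponent of the minimax regret on $L^p$ Sobolev balls with $1\le p<2$, and find that (3) can be loose by a power of $n$ (Theorem 3). We also give a split-sample procedure for unknown $A$ (Theorem 4), and determine how loose (3) can be on bounded classes (Theorem 5).

Limited translation is due to Efron and Morris (1972), and Fay and Herriot (1979) used it to protect atypical areas. Our results show that it can also be needed for the optimal rate of average regret in a correctly specified model. Closest in spirit are the theorems that linear rules are nearly minimax over orthosymmetric quadratically convex sets (Donoho, Liu and MacGibbon, 1990) and that thresholding is nearly minimax over $\ell_p$ balls (Donoho and Johnstone, 1994b). Both rely on coordinatewise symmetry, which a general convex class lacks. Neykov (2023) characterizes the minimax rate for a Gaussian mean in a convex set by local entropy, but does not address how an estimate must depend on its own coordinate.

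Within empirical Bayes, Chen (2026) also bounds regret from below by a regression risk, for smooth conditional means. Ghosh et al. (2025) prove fast oracle inequalities for rules that are affine in $z$ with covariate-dependent coefficients. Our Sobolev lower bound applies to all such rules. Chen and Wu (2026) sharply compare regret with Hellinger distance for pairs of priors without covariates, whereas Theorem 2 compares two minimax risks. Finally, the exponent $1/d$ that arises as a special case of Theorem 3 is known for total variation denoising on grids (Hütter and Rigollet, 2016; Sadhanala, Wang and Tibshirani, 2016).

## 2 Minimax regret over convex classes

We observe an i.i.d. sample $\mathcal D=(X_i,Z_i)_{i\le n}$ from (1) and use it to build a denoiser $\hat t$ for a fresh draw $(X,\mu,Z)$. The class $\mathcal C$ is a nonempty set of measurable real functions. In this section $\mathcal C$, $\mathbb P^X$, $A\ge0$ and $\sigma>0$ are known. The regret and minimax regret are
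$$
L(\hat t;m)=\mathbb E_m(\hat t(X,Z)-\mu)^2-\mathbb E_m(t_m^*(X,Z)-\mu)^2,\qquad 
\mathfrak M_n^{\rm EB}=\inf_{\hat t}\sup_{m\in\mathcal C}L(\hat t;m),
$$
where expectations include $\mathcal D$. Likewise, $\mathfrak M_n^{\rm Reg}=\inf_{\hat m}\sup_{m\in\mathcal C}\mathbb E_m(\hat m(X)-m(X))^2$.

Any denoiser can be written as $\hat t(x,z)=(Az+\sigma^2\hat g(x,z))/\tau^2$. Since $t^*_m$ is the posterior mean, $L(\hat t;m)=\mathbb E_m(\hat t-t_m^*)^2$, and therefore
$$
\mathfrak M_n^{\rm EB}=\frac{\sigma^4}{\tau^4}\,\mathfrak M_n^{\rm Den},\qquad 
\mathfrak M_n^{\rm Den}:=\inf_{\hat g}\sup_{m\in\mathcal C}\mathbb E_m\big(\hat g(X,Z)-m(X)\big)^2. \tag{5}
$$
Denoising thus differs from regression through one additional observation $Z\sim\mathcal N(m(X),\tau^2)$, taken at the test point.

**Upper bound.** For a prediction $a\in\mathbb R$ and a cap $\lambda\in[0,\infty]$, define
$$
\ell(a,\lambda;y)=\tau^2e^{-\lambda^2/2}+\min\{(y-a)^2,\ \tau^2(1+\lambda^2)\}.
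$$
Under this loss, a predictor may limit its squared error in exchange for a fee. Let
$$
\mathfrak M_n^{\rm LT}=\inf_{\hat m,\hat\lambda}\sup_{m\in\mathcal C}\mathbb E_m\,\ell\big(\hat m(X),\hat\lambda(X);m(X)\big),
$$
where $\hat m$ and $\hat\lambda$ are built from $\mathcal D$ alone. The risk bound for soft thresholding (Appendix A.1) shows that the rule (4) satisfies
$$
L(\hat t;m)\le\frac{\sigma^4}{\tau^4}\,\mathbb E_m\,\ell\big(\hat m(X),\hat\lambda(X);m(X)\big). \tag{6}
$$
The choice $\hat\lambda\equiv\infty$ recovers (3).

**Lower bound.** On a convex class, optimizing (6) exhausts all possible improvements up to a constant.

**Theorem 1.** *Under model (1), for every convex class $\mathcal C$ and all $\mathbb P^X$, $n$, $A$ and $\sigma$,*
$$
\frac1{2048}\cdot\frac{\sigma^4}{\tau^4}\,\mathfrak M_n^{\rm LT}\ \le\ \mathfrak M_n^{\rm EB}\ \le\ \frac{\sigma^4}{\tau^4}\,\mathfrak M_n^{\rm LT}.
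$$
*Moreover, some rule of the form (4) has worst-case regret at most $2048\,\mathfrak M_n^{\rm EB}$.*

In particular, (3) is tight up to constants on a convex class if and only if $\mathfrak M_n^{\rm LT}$ and $\mathfrak M_n^{\rm Reg}$ have the same order.

The difficulty is that a prior on $m$ that is hard for prediction may be easy for denoising. If the posterior of $m(X)$ consists of distant atoms, then $Z$ identifies the correct one. Scaling the prior down does not suffice, because the distance between the atoms can vary over arbitrarily many orders of magnitude with $X$ and $\mathcal D$.

We instead draw $m_1,m_2,\ldots$ independently from the hard prior and use truncations of $\sum_k2^{-k}m_k$. Whatever scale is needed at the test point, some term of the sum has that scale. Since $\sum_k4^{-k}\le1$, the training data are no more informative than separate training samples for all the terms.

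**Regression under truncated loss.** The regret can also be described by a regression problem with no auxiliary cap. Let
$$
r_n=\inf_{\hat m}\sup_{m\in\mathcal C}\mathbb E_m\min\{(\hat m(X)-m(X))^2/\tau^2,\ 1\}.
$$
Averaged over $X$, this loss is equivalent to the squared Hellinger distance between the laws of $(X,Z)$ under $\hat m$ and $m$.

**Theorem 2.** *There is a universal constant $C$ such that, for every convex class $\mathcal C$ and all $\mathbb P^X$, $n$, $A$ and $\sigma$,*
$$
\frac1{2048}\cdot\frac{\sigma^4}{\tau^2}\,r_n\ \le\ \mathfrak M_n^{\rm EB}\ \le\ C\,\frac{\sigma^4}{\tau^2}\,r_n\sqrt{\log(e/r_n)},
$$
*where the right side is zero if $r_n=0$. Each bound is attained, up to a universal factor, by convex examples with arbitrarily small $r_n>0$.*

Inserting an estimator that attains $r_n$ into (6) only gives a factor $\log(e/r_n)$. The improvement to its square root is a second consequence of convexity.

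**The Sobolev class.** Let $\mathbb P^X$ be uniform on $[0,1]^d$. For an integer $s\ge1$ and $1\le p<2$, consider
$$
\mathcal W^{s,p}=\Big\{m:\ \sum_{|\nu|\le s}\|D^\nu m\|_{L^p([0,1]^d)}^p\le1\Big\}.
$$
Call a denoiser *affine* if it is affine in $z$, with coefficients that may depend arbitrarily on $x$ and $\mathcal D$. This includes the estimator of Ignatiadis and Wager with any regression method and any estimate of $A$, even a covariate-dependent one.

**Theorem 3.** *Let $\mathcal C=\mathcal W^{s,p}$, fix $s,p,d,A,\sigma$, and put*
$$
\beta=\min\Big\{\frac{2s}{2s+d},\frac{ps}{d}\Big\},\qquad \beta_{\rm aff}=1+\frac{2s}{d}-\frac2p.
$$
*There is a constant $c>0$, not depending on $n$, such that*
$$
cn^{-\beta}\le\mathfrak M_n^{\rm EB}\le n^{-\beta+o(1)},
$$
*while*
$$
\mathfrak M_n^{\rm Reg}\ge cn^{-\beta_{\rm aff}},\qquad 
\inf_{\hat t\ {\rm affine}}\ \sup_{m\in\mathcal C}L(\hat t;m)\ge c\min\{1,n^{-\beta_{\rm aff}}\}.
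$$

For $(s,p,d)=(2,1,3)$, limited translation attains regret $n^{-4/7+o(1)}$, and no affine rule improves on the order $n^{-1/3}$. For $(s,p,d)=(1,1,2)$, a total variation constraint in the plane, limited translation attains $n^{-1/2+o(1)}$, and the worst-case regret of affine rules does not tend to zero.

## 3 Feasible estimation via split-sample limited translation

The rule in Theorem 1 comes from a minimax argument and uses $A$. With a constant cap $h\ge\sigma$, however, a capped rule can be built around any regression method without knowing $A$.

1. Split the sample into folds $I_1,I_2$, and fit $\hat m$ on $I_1$.
2. With $R_i=Z_i-\hat m(X_i)$, compute
$$
\hat\gamma=\min\Big\{1,\ \frac{\sigma^2\sum_{i\in I_2}\mathbf 1\{|R_i|<h\}}{\sum_{i\in I_2}\psi_h(R_i)^2}\Big\}.
$$
3. Return $\hat t(x,z)=z-\hat\gamma\,\psi_h(z-\hat m(x))$.

As in Ignatiadis and Wager (2019), the second step minimizes Stein's unbiased risk estimate. Their procedure is the case $h=\infty$.

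**Theorem 4.** *Under model (1), with no moment conditions on $m$ or $\hat m$,*
$$
L(\hat t;m)\le\frac{\sigma^4}{\tau^4}\,\mathbb E_m\,\ell\big(\hat m(X),h/\tau;m(X)\big)+\frac{16h^2}{|I_2|}.
$$

For fixed $A,\sigma$, balanced folds and $h=\sigma\log n$, the regret is therefore at most $O(\log^2n)$ times the sum of $1/n$ and the truncated risk of $\hat m$.

## 4 Bounded classes and the role of convexity

The polynomial gaps in Theorem 3 involve unbounded functions. For fixed variances this is unavoidable, as the next result shows. Throughout, $\xi$ denotes an independent standard normal variable. Put $\kappa(b)=e^{-b^2/2}\,\mathbb E[1/\cosh(b\xi)]$.

**Theorem 5.** *Suppose $|m|\le B$ for all $m\in\mathcal C$. Then*
$$
\mathfrak M_n^{\rm EB}\ge\kappa(B/\tau)\,\frac{\sigma^4}{\tau^4}\,\mathfrak M_n^{\rm Reg},
$$
*and for every $B$, $\tau$ and $n$ the constant $\kappa(B/\tau)$ is the best possible. If $\mathcal C$ is also convex, the inequality holds with $\min\{1,\tau^2/(4B^2)\}/2048$ in place of $\kappa(B/\tau)$, and this is best possible up to a universal factor.*

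Thus the largest gap in (3) is quadratic in $B/\tau$ for convex classes and exponential in $B^2/\tau^2$ for general ones. The extremal example also shows that the lower bounds of Theorems 1 and 2 fail without convexity.

## 5 Discussion

Over a convex class, a unit's own measurement has only one essential use beyond linear shrinkage, which is to limit the damage from a failed prediction. Every more elaborate use improves the worst-case regret by at most a constant factor. Accordingly, a regression method intended for capped shrinkage should be judged by a truncated loss.

We have not optimized the universal constants, and the upper bound in Theorem 3 leaves a factor $n^{o(1)}$. It also remains open whether the covariate-dependent cap of Theorem 1 can be learned efficiently and without knowledge of $\mathcal C$.

## A Proofs for Section 2

By (5), it suffices to study $\mathfrak M_n^{\rm Den}$. In A.1–A.6 we divide $Z_i$, $Z$ and $m$ by $\tau$, and so assume $\tau=1$. We write $\phi_t$ for the $\mathcal N(t,1)$ density.

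### A.1 Proof of (6)

This is the soft thresholding calculation of Donoho and Johnstone (1994a). The rule (4) corresponds to $\hat g=z-\psi_\lambda(z-a)$, with $a=\hat m(X)$ and $\lambda=\hat\lambda(X)$. Given $(\mathcal D,X)$, its squared error has mean
$$
\rho(\Delta)=\mathbb E\big(\xi-\psi_\lambda(\Delta+\xi)\big)^2,\qquad \Delta=m(X)-a.
$$
Since $\psi_\lambda$ is nondecreasing, $\mathbb E[\xi\psi_\lambda(\Delta+\xi)]\ge0$, so $\rho\le1+\lambda^2$. Also $\rho'(\Delta)=2\Delta\,\mathbb P(|\Delta+\xi|<\lambda)$, so $\rho(\Delta)\le\rho(0)+\Delta^2$. Finally, $\rho(0)=2\int_0^\infty u^2\phi_0(u+\lambda)\,du\le e^{-\lambda^2/2}$. Together these give $\rho(\Delta)\le\ell(a,\lambda;m(X))$. ∎

### A.2 Reduction to finite priors

For a finitely supported prior $\pi$ on $\mathcal C$, let $G$ denote the posterior law of $m(X)$ given $(\mathcal D,X)$. Define
$$
\Lambda(G)=\inf_{a,\lambda}\int\ell(a,\lambda;y)\,G(dy).
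$$

**Lemma 6.** *(i) Let $\mathcal A$ be a compact metric space and let $\ell_0:\mathcal A\times\mathbb R\to[0,\infty]$ be continuous. There is a randomized action $\hat a$, based on $(\mathcal D,X)$, with*
$$
\sup_{m\in\mathcal C}\mathbb E_m\ell_0(\hat a;m(X))\le V:=\sup_\pi\mathbb E\inf_{a\in\mathcal A}\int\ell_0(a;y)\,G(dy).
$$
*(ii) There are nonrandomized $\hat m,\hat\lambda$ with $\sup_m\mathbb E_m\ell(\hat m(X),\hat\lambda(X);m(X))\le4\sup_\pi\mathbb E\Lambda(G)$.*

*Proof.* Part (i) is the classical minimax argument. Every law of $(\mathcal D,X)$ has a density with respect to the law $\nu$ under $m=0$. The Markov kernels into $\mathcal A$ form a compact convex set in the topology generated by integration against elements of $L^1(\nu;C(\mathcal A))$ (Balder, 1988, Section 2). For finite $T$, the risk $R_T(\cdot,m)$ under the loss $\min\{\ell_0,T\}$ is continuous and affine in this topology.

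For finitely many functions $m$, the finite-dimensional minimax theorem gives a kernel with $R_T(\cdot,m)\le V$ for all of them. Hence the closed sets $\{R_T(\cdot,m)\le V\}$, indexed by $T$ and $m$, have the finite intersection property. Take a kernel in their intersection and let $T\to\infty$ by monotone convergence.

For (ii), apply (i) to $\ell$ on $[-\infty,\infty]\times[0,\infty]$, and condition on $(\mathcal D,X)$. For the resulting random action $(a,\lambda)$, let $\lambda_0$ be the lower median of $\lambda$. Let $a_0$ be the lower median of $a$ given $\lambda\ge\lambda_0$. Then $e^{-\lambda_0^2/2}\le2\,\mathbb Ee^{-\lambda^2/2}$, and for every $y$,
$$
\mathbb P\big(\lambda\ge\lambda_0,\ |y-a|\ge|y-a_0|\big)\ge1/4.
$$
Thus $\ell(a_0,\lambda_0;y)\le4\,\mathbb E\ell(a,\lambda;y)$ for all $y$. If $a_0$ is infinite, replacing it by $0$ does not increase the loss. ∎

### A.3 Two univariate lemmas

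For a finitely supported random variable $T$, let $\operatorname{mmse}(T)=\mathbb E(T-\mathbb E[T\mid T+\xi])^2$.

**Lemma 7.** *If $T$ has variance $v$ and lies in an interval of length $R$, then $\operatorname{mmse}(T)\ge\frac12\min\{v,e^{-2R^2}\}$.*

*Proof.* Let $T'$ be an independent copy of $T$, and let $f=\mathbb E\phi_T$. Then
$$
\operatorname{mmse}(T)=\frac12\,\mathbb E\Big[(T-T')^2\int\frac{\phi_T\phi_{T'}}{f}\Big]. \tag{7}
$$
By Cauchy–Schwarz, $\int\phi_t\phi_{t'}/f\ge(\int\sqrt{\phi_t\phi_{t'}})^2=e^{-(t-t')^2/4}$. Hence $\operatorname{mmse}(T)\ge ve^{-R^2/4}$.

For a second bound, center $T$, so that $|T|\le R$. Jensen's inequality gives $f\ge e^{-v/2}\phi_0$. Using $\mathbb E[TT']=0$ and $v\le R^2/4$,
$$
v-\operatorname{mmse}(T)=\int\frac{(\mathbb E[T\phi_T])^2}{f}\le e^{v/2}\,\mathbb E\big[TT'(e^{TT'}-1)\big]\le e^{9R^2/8}v^2.
$$
Use the second bound if $v\le\frac12e^{-9R^2/8}$, and the first otherwise. ∎

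For a finitely supported law $H$ and $Y\sim H$, define
$$
S(H)=\max_{k\ge1}\operatorname{mmse}(2^{-k}Y),
$$
and let $k(H)$ be the smallest maximizing integer. The maximum exists because the terms tend to zero.

Suppose $H$ has two atoms, with weights $\epsilon$ and $1-\epsilon$, at distance greater than $R$. Some $k\ge1$ rescales this distance into $(R/2,R]$, so Lemma 7 gives
$$
S(H)\ge\tfrac12\min\{\epsilon(1-\epsilon)R^2/4,\ e^{-2R^2}\}. \tag{8}
$$

**Lemma 8.** *Let $G$ be finitely supported, and let $\bar S$ be the supremum of $\sum_jw_jS(H_j)$ over all finite mixture representations $G=\sum_jw_jH_j$. Then $\Lambda(G)\le256\,\bar S$.*

*Proof.* Taking $\lambda=0$ gives $\Lambda(G)\le2$, which settles the case $\bar S\ge1/128$. If $\bar S=0$, then $G$ is a point mass and $\Lambda(G)=0$. So assume $0<\bar S<1/128$.

Let $Y,Y'$ be independent with law $G$. Apply (8) with $R=1$ to the representation $G=\mathbb E[(\delta_Y+\delta_{Y'})/2]$. This gives $\bar S\ge\mathbb P(|Y-Y'|>1)/32$, so $\mathbb P(|Y-Y'|\le1)>3/4$. After a translation, we may therefore assume $G([-1,1])>3/4$.

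Choose $\lambda>2$ with $e^{-\lambda^2/2}=3\bar S$. Write $G=(1-\epsilon)G_0+\epsilon G_1$, where $G_0$ and $G_1$ are the conditional laws on $[-\lambda,\lambda]$ and on its complement. Then $\epsilon<1/4$. Let $a$ and $v$ be the mean and variance of $G_0$.

Dividing a draw from $G_0$ by $4$ leaves a range of at most $\lambda/2$. By Lemma 7,
$$
\bar S\ge\tfrac34S(G_0)\ge\tfrac38\min\{v/16,\ 3\bar S\}.
$$
Since $9/8>1$, the minimum must be its first term, and $v\le43\bar S$.

If $\epsilon>0$, take independent $Y_0\sim G_0$ and $Y_1\sim G_1$, and use $G=\mathbb E[(1-\epsilon)\delta_{Y_0}+\epsilon\delta_{Y_1}]$. With probability at least $3/4$ we have $|Y_0|\le1$, and then $|Y_1-Y_0|>\lambda/2$. By (8) with $R=\lambda/2$,
$$
\bar S\ge\tfrac38\min\{3\epsilon\lambda^2/64,\ 3\bar S\},
$$
so $\epsilon\lambda^2\le57\bar S$. Therefore
$$
\Lambda(G)\le e^{-\lambda^2/2}+v+\epsilon(1+\lambda^2)\le\big(3+43+\tfrac54\cdot57\big)\bar S\le256\,\bar S.\qquad∎
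$$

### A.4 Mixing independent draws from a prior

Let $\mathcal C$ be convex. Fix a finite prior $\pi$, a function $m_0\in\mathcal C$, and weights $\theta_1,\ldots,\theta_K\ge0$ with $\theta_0:=1-\sum_{k\ge1}\theta_k\ge0$. Draw $m_1,\ldots,m_K$ independently from $\pi$, independently of the covariates $\mathbf X=(X_1,\ldots,X_n,X)$, and put
$$
\bar m=\sum_{k=0}^K\theta_km_k\in\mathcal C.
$$
With independent standard normal variables $\xi_{ik}$, generate
$$
Z_{ik}=m_k(X_i)+\xi_{ik}\quad(1\le k\le K),\qquad 
Z_i=\theta_0m_0(X_i)+\sum_{k\ge1}\theta_kZ_{ik}+\Big(1-\sum_{k\ge1}\theta_k^2\Big)^{1/2}\xi_{i0},
$$
and $Z=\bar m(X)+\xi$. Given $\bar m$, the data $(\mathcal D,X,Z)$ have the law prescribed by the model. Any minimax risk over $\mathcal C$ is therefore at least the corresponding Bayes risk here, even if further variables are revealed to the statistician.

Reveal all $Z_{ik}$ and $\xi_{i0}$. Given these and $\mathbf X$, the variables $Y_k=m_k(X)$ are independent. The law $G^{(k)}$ of $Y_k$ is the posterior under $\pi$ from the $k$th sample. Given $\mathbf X$ alone, the random laws $G^{(1)},\ldots,G^{(K)}$ are i.i.d. copies of the posterior $G$ of A.2.

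### A.5 Proof of Theorem 1

The upper bound follows from (6). For the lower bound, use A.4 with $\theta_k=2^{-k}$.

By Lemma 8, each $G^{(k)}$ has a finite mixture representation whose average value of $S$ is at least $0.9\,\Lambda(G^{(k)})/256$. This representation can be chosen measurably, by the same rule for every $k$. Indeed, every representation arises by passing $m_k$ through a stochastic matrix from the support of $\pi$ to a finite set of labels. The average value of $S$ is lower semicontinuous in that matrix, so we may take the first suitable matrix in an enumeration of those with rational entries.

Generate these labels, independently across $k$, and reveal them. The $Y_k$ remain conditionally independent, with laws that we denote by $H_k$. Given $\mathbf X$, the $H_k$ are i.i.d., and
$$
\mathbb ES(H_1)\ge0.9\,\mathbb E\Lambda(G)/256. \tag{9}
$$

Set $U_k=S(H_k)\,\mathbf 1\{k(H_k)=k\}$. Let $k^*$ be the first index maximizing $U_k$, which is a function of the revealed variables. Finally, reveal $Y_k$ for all $k\ne k^*$. What remains is to estimate $2^{-k^*}Y_{k^*}$ in standard Gaussian noise, where $Y_{k^*}\sim H_{k^*}$. The Bayes risk of this problem is at least $U_{k^*}$, so
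$$
\mathfrak M_n^{\rm Den}\ge\mathbb E\max_{k\le K}U_k.
$$

Because the $H_k$ are identically distributed given $\mathbf X$, for every $u>0$,
$$
q(u):=\sum_{k\le K}\mathbb P(U_k>u\mid\mathbf X)=\mathbb P\big(S(H_1)>u,\ k(H_1)\le K\mid\mathbf X\big)\le1.
$$
Conditional independence then gives
$$
\mathbb P\big(\max_{k\le K}U_k>u\mid\mathbf X\big)\ge1-e^{-q(u)}\ge(1-e^{-1})\,q(u).
$$
Integrate over $u$ and $\mathbf X$, let $K\to\infty$, and apply (9):
$$
\mathfrak M_n^{\rm Den}\ge(1-e^{-1})\,\mathbb ES(H_1)\ge\mathbb E\Lambda(G)/512.
$$
This holds for every finite prior $\pi$. The pair $(\hat m,\hat\lambda)$ of Lemma 6(ii) therefore has worst-case $\ell$-risk at most $2048\,\mathfrak M_n^{\rm Den}$. Together with (5) and (6), this proves both remaining claims. ∎

### A.6 Proof of Theorem 2

Since $\ell(a,\lambda;y)\ge\min\{(y-a)^2,1\}$, we have $\mathfrak M_n^{\rm LT}\ge r_n$. The lower bound follows from Theorem 1.

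*Upper bound.* Fix an integer $K\ge2$ and a finite prior $\pi$. Let $Q(G)=\mathbb E\min\{(Y-Y')^2,K^2\}$ for independent $Y,Y'\sim G$. Comparing the choice $\lambda=0$ with the choice $a=Y'$, $\lambda^2=K^2-1$ gives
$$
\Lambda(G)\le e^{-(K^2-1)/2}+\min\{2,Q(G)\}. \tag{10}
$$

Use A.4 with $\theta_k=1/K$ for $1\le k\le K$. Given the revealed variables, let $Y_k'$ be independent copies of $Y_k$. Put $D_k=(Y_k-Y_k')/K$ and $\bar Q=\mathbb E[Q(G)\mid\mathbf X]$. We have $\min\{(u-u')^2,1\}\le2\min\{u^2,1\}+2\min\{u'^2,1\}$ for all $u,u'$. Applying this to the errors of an estimator against $K^{-1}\sum_kY_k$ and $K^{-1}\sum_kY_k'$ yields
$$
r_n\ge\tfrac14\,\mathbb E\min\Big\{\Big(\sum_kD_k\Big)^2,1\Big\}.
$$

Given $\mathbf X$, the $D_k$ are i.i.d. and symmetric. Given also their absolute values, their sum has second moment $V=\sum_kD_k^2$ and fourth moment at most $3V^2$. By the Paley–Zygmund inequality, its square is at least $V/3$ with probability at least $4/27$. Hence $r_n\ge\mathbb E\min\{V,1\}/81$.

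Next, $\min\{V,1\}\ge1-\prod_k(1-\min\{D_k^2,1\})$, so
$$
\mathbb E[\min\{V,1\}\mid\mathbf X]\ge1-(1-\bar Q/K^2)^K\ge\tfrac12\min\{1,\bar Q/K\}\ge\frac{\min\{2,\bar Q\}}{2K}.
$$
By Jensen's inequality, $\mathbb E\min\{2,Q(G)\}\le\mathbb E\min\{2,\bar Q\}\le162Kr_n$. Now (6), (10) and Lemma 6(ii) give
$$
\mathfrak M_n^{\rm Den}\le4\big(e^{-(K^2-1)/2}+162Kr_n\big).
$$
Take $K=\lceil\sqrt{2\log(e/r_n)}\rceil$, or let $K\to\infty$ if $r_n=0$.

*Sharpness.* For the class of constant functions, the sample mean gives $\mathfrak M_n^{\rm Den}\le1/n$. The two-point bound at $m=\pm n^{-1/2}$ gives $r_n\ge c/n$. So the lower bound is attained.

For the upper bound, let $X$ be uniform on $[0,1]$. For a large integer $J$, put $b=\frac12\sqrt{\log J}$ and $\epsilon=b/J$, and take $\mathcal C=\{m:\int|m|\le\epsilon\}$. The estimator $\hat m=0$ shows that $r_n\le\epsilon$.

Divide $[0,1]$ into $N$ equal blocks, each consisting of $J$ equal cells. Independently in each block, let $m=b$ on one uniformly chosen cell and $m=0$ on the others. With probability $(1-1/N)^n$, no training point lies in the block of $X$. In that case the posterior of $m(X)$ is that of $b$ times a Bernoulli$(1/J)$ variable. Letting $N\to\infty$ and applying Lemma 7,
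$$
\mathfrak M_n^{\rm Den}\ge\frac{b^2}{4J}\ge c\,\epsilon\sqrt{\log(e/\epsilon)}\ge c\,r_n\sqrt{\log(e/r_n)}.
$$
Here $r_n>0$ by the upper bound just proved. ∎

### A.7 Proof of Theorem 3

Put $\alpha=s/d$. In this proof, constants may depend on everything except $n$.

*Upper bound.* We use two known results.

- If $1\le q<\infty$ and $\alpha>1/p-1/q$, then for $0<\epsilon\le1$ the class $\mathcal W^{s,p}$ is covered by $\exp(C\epsilon^{-1/\alpha})$ balls of radius $\epsilon$ in $L^q$ (Birman and Solomjak, 1967).
- Given laws $P_1,\ldots,P_N$ and $n$ i.i.d. draws from any law $P$, one can select $\hat P$ among them with $\mathbb E\,d_H^2(P,\hat P)\le C\{\min_jd_H^2(P,P_j)+\log(eN)/n\}$. Here $d_H$ is the Hellinger distance and $C$ is universal (Birgé, 2006).

The squared Hellinger distance between the laws of $(X,Z)$ under $m$ and $m'$ is $\int(1-e^{-(m-m')^2/(8\tau^2)})$. This is within constant factors of $\int\min\{(m-m')^2/\tau^2,1\}$, which is at most $\|m-m'\|_q^q/\tau^q$ for $q\le2$. For every $q\in[1,2]$ with $\alpha>1/p-1/q$, we obtain
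$$
r_n\le C\inf_{0<\epsilon\le1}\big\{\epsilon^q+\epsilon^{-1/\alpha}/n\big\}\le C'n^{-\alpha/(\alpha+1/q)}.
$$
If $\alpha>1/p-1/2$, take $q=2$. The exponent is then $2\alpha/(2\alpha+1)=\beta$. Otherwise let $1/q$ decrease to $1/p-\alpha$, so that the exponent tends to $p\alpha=\beta$. Theorem 2 gives $\mathfrak M_n^{\rm EB}\le n^{-\beta+o(1)}$.

*Lower bound for all rules.* Fix a smooth $\varphi$ with compact support in $(0,1)^d$, with $0\le\varphi\le1$ and $\varphi=1$ on a set of volume $1/2$. Divide the domain into $N$ congruent cubes. Let $\varphi_j$ be the rescaled copy of $\varphi$ on cube $j$, so that $\varphi_j=1$ on a set $F_j$ of volume $1/(2N)$. By scaling and disjointness of supports, there is $c_0>0$ such that, for $1\le K\le N$,
$$
\sum_{j\le K}\pm b\,\varphi_j\in\mathcal W^{s,p}\qquad\text{whenever}\qquad 0\le b\le c_0N^{-\alpha}(N/K)^{1/p}. \tag{11}
$$

Choose the signs independently and uniformly. Condition on $X=x\in F_j$, where $j\le K$, and on all signs but the $j$th. The two remaining hypotheses have $m(x)=\pm b$. Their Kullback–Leibler divergence, including the observation $Z$, is at most $\eta=2b^2(1+n/N)/\tau^2$. The two densities thus overlap in mass at least $e^{-\eta}/2$, and the conditional Bayes risk is at least $b^2e^{-\eta}/2$. Hence
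$$
\mathfrak M_n^{\rm Den}\ge\frac{b^2K}{4N}\,e^{-\eta}.
$$
Taking $K=N\asymp n^{1/(2\alpha+1)}$ and $b=c_0N^{-\alpha}$ gives $cn^{-2\alpha/(2\alpha+1)}$. If $p\alpha<1$, taking $N\asymp n$, $K=\lfloor N^{1-p\alpha}\rfloor$ and $b=c_0$ gives $cn^{-p\alpha}$. In both cases $\eta$ is bounded, and together the two bounds give $cn^{-\beta}$.

*Lower bound for affine rules and for regression.* Take $N\asymp n$ with $N\ge2n$, and let $b=c_0N^{1/p-\alpha}$. By (11), the class contains $0$ and each $\pm b\varphi_j$. An affine denoiser corresponds in (5) to $\hat g(x,z)=a(x)+w(x)z$. Let $R$ be the worst-case risk of $\hat g$.

Let $F$ be the union of those $F_j$ whose cube contains no training point. Its expected volume is $(1-1/N)^n/2\ge1/4$. The risk at $m=0$ gives
$$
R\ge\mathbb E_0\int_F\tau^2w^2.
$$
On the event that cube $j$ contains no training point, $\mathcal D$ has the same law under $\pm b\varphi_j$ as under $0$. For $x\in F_j$, the squared bias averaged over the two signs is at least $b^2(1-w(x))^2$. Averaging also over $j$ gives
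$$
R\ge\frac{b^2}{N}\,\mathbb E_0\int_F(1-w)^2. \tag{12}
$$
Add the two bounds and use $w^2+(1-w)^2\ge1/2$. This gives $R\ge\frac1{16}\min\{\tau^2,b^2/N\}$, where $b^2/N=c_0^2N^{-\beta_{\rm aff}}$.

Regression estimators are the case $w\equiv0$, for which (12) gives $\mathfrak M_n^{\rm Reg}\ge b^2/(4N)$. ∎

## B Proof of Theorem 4

Condition on the first fold. Let $R=Z-\hat m(X)$, $u=\sigma^2\,\mathbb P(|R|<h)$ and $v=\mathbb E\psi_h(R)^2$. By Stein's lemma, applied given $(X,\mu)$, the rule $z-\gamma\psi_h(z-\hat m(x))$ has risk
$$
J(\gamma)=\sigma^2-2\gamma u+\gamma^2v.
$$
The estimate $\hat\gamma$ minimizes over $[0,1]$ the same expression with $u,v$ replaced by their averages $\hat u,\hat v$ over $I_2$. Let $\gamma^*$ minimize $J$ over $[0,1]$. The optimality of $\gamma^*$ and of $\hat\gamma$ gives
$$
v(\hat\gamma-\gamma^*)^2\le J(\hat\gamma)-J(\gamma^*)\le2|\hat\gamma-\gamma^*|\,\big(|\hat u-u|+|\hat v-v|\big).
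$$
Hence $J(\hat\gamma)-J(\gamma^*)\le8\{(\hat u-u)^2+(\hat v-v)^2\}/v$.

The variances of $\hat u$ and $\hat v$ are at most $\sigma^4/(4|I_2|)$ and $h^2v/|I_2|$. Given $X$, the residual $R$ is normal with variance $\tau^2\ge\sigma^2$. Since $h\ge\sigma$, it follows that $v\ge\sigma^2\,\mathbb P(|\xi|\ge1)\ge\sigma^2/4$. Thus
$$
\mathbb EJ(\hat\gamma)-J(\gamma^*)\le8(\sigma^2+h^2)/|I_2|\le16h^2/|I_2|.
$$
Finally, $J(\gamma^*)\le J(\sigma^2/\tau^2)$, and (6) with $\hat\lambda=h/\tau$ bounds the regret of the latter rule. ∎

## C Proof of Theorem 5

Again normalize $\tau=1$.

*General classes.* We first show that $\operatorname{mmse}(T)\ge\kappa(B)\operatorname{Var}(T)$ for every finitely supported $T\in[-B,B]$. The reduction to two atoms parallels that of Ordentlich and Polyanskiy (2022).

If $T$ has two atoms at distance $2b$, with weights $\epsilon$ and $1-\epsilon$, then (7) gives
$$
\frac{\operatorname{mmse}(T)}{\operatorname{Var}(T)}=\int\frac{\phi_b\,\phi_{-b}}{\epsilon\phi_b+(1-\epsilon)\phi_{-b}}.
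$$
The right side is convex in $\epsilon$ and symmetric about $1/2$. It is therefore at least its value at $1/2$, which is $\kappa(b)\ge\kappa(B)$. Any finitely supported law is a mixture of laws with the same mean and at most two atoms. Revealing the component preserves the average variance and cannot increase the Bayes risk. This proves the claim.

Applying the claim to the posterior $G$ gives $\mathfrak M_n^{\rm Den}\ge\kappa(B)\sup_\pi\mathbb E\operatorname{Var}(G)$. Lemma 6(i) with squared loss on $[-B,B]$, followed by Jensen's inequality to remove the randomization, shows that this supremum is at least $\mathfrak M_n^{\rm Reg}$.

For sharpness, let $X$ be uniform on $[0,1]$, and let $\mathcal C$ consist of all measurable functions with values $\pm B$. Independent signs on $N\to\infty$ equal cells show that $\mathfrak M_n^{\rm Reg}=B^2$. The rule $\hat g=B\tanh(Bz)$ is Bayes for a fair sign, so by symmetry its risk is $B^2\kappa(B)$ at every $m\in\mathcal C$. Equality therefore holds.

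For $B\ge1$, the same priors give $\mathfrak M_n^{\rm LT}\ge r_n\ge1/2$, whereas $B^2\kappa(B)\to0$ as $B\to\infty$. So convexity cannot be dropped from the lower bounds of Theorems 1 and 2.

*Convex classes.* Projecting $\hat m$ onto $[-B,B]$ does not increase its error, and $\Delta^2\le\max\{1,4B^2\}\min\{\Delta^2,1\}$ for $|\Delta|\le2B$. Thus $\mathfrak M_n^{\rm Reg}\le\max\{1,4B^2\}\,r_n$, and Theorem 2 gives the stated constant.

For sharpness, take all measurable functions on $[0,1]$ bounded by $B$. Then $\mathfrak M_n^{\rm Reg}=B^2$ as before, while the rules $\hat g=0$ and $\hat g=z$ give $\mathfrak M_n^{\rm Den}\le\min\{B^2,1\}$. ∎
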